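\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of Sublinear Regret for Imitation Learning\\ from a Converging Supervisor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that imitates a converging supervisor can attain sublinear dynamic regret against the supervisor's final labels, as shown by Balakrishna et al. Their proof passes through the theory of predictable online learning and treats greedy updates and online gradient descent separately. We give one elementary proof for both algorithms. Adding the optimality inequalities of two rounds shows that the learner's parameters form a Cauchy sequence, and the regret in each round is at most a constant times the step taken. The argument needs no fixed point, no contraction estimate for the update map, and no imported regret bound. It proves every claim of the original theorem under weaker hypotheses.
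\end{abstract}

\noindent\textbf{Keywords:} Imitation Learning, Online Learning, Dynamic Regret

\section{Introduction}

Robots are often taught by supervisors who are still learning the task, such as a new teleoperator or a planner whose model is being fitted. In on-policy imitation learning~\cite{ross}, the loss then moves for two reasons: the learner changes which states are visited, and the supervisor changes their labels. Balakrishna et al.~\cite{csf} prove that if the labels converge and the trajectory distribution is not too sensitive to the policy, then greedy updates and online gradient descent have sublinear dynamic regret with respect to the last supervisor. However, their argument is a reduction, and checking it requires following further results in two other papers~\cite{lee,col}.

This paper proves the theorem directly. Take any two rounds after time $n$, test the update made in each against the update made in the other, and add. If $\Delta_n$ is the diameter of the set of parameters played from time $n$ onward, the outcome is
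\[
(\alpha+\kappa)\Delta_{n+1}^2\le(\beta+\kappa)\Delta_n^2+o(1).
\]
Here $\alpha$ measures the curvature of the losses, $\beta<\alpha$ measures the sensitivity of the trajectories, and $\kappa$ depends on the algorithm. The diameters are nonincreasing, so they have a limit. In the limit $\kappa$ cancels, and the limit must be zero. The learner's steps therefore vanish, and its regret per round vanishes with them.

The main contribution is this argument, which gives a self-contained proof of Theorem~4.2 of~\cite{csf}. It also shows that the parameters converge, removes a side condition on gradient descent, and gives a finite-time bound after one telescoping sum. For completeness we also prove the static regret theorem of~\cite{csf}.

\section{Related Work}

Ross et al.~\cite{ross} analyze on-policy imitation learning through static regret. Cheng and Boots~\cite{chengboots} and Lee et al.~\cite{lee} obtain convergence and dynamic regret guarantees for a fixed supervisor when curvature dominates distribution shift. Cheng et al.~\cite{col} abstract this structure into predictable online learning. Balakrishna et al.~\cite{csf} verify predictability by a chain of gradient estimates. They then combine a bound on the movement of minimizers~\cite{lee} with a geometric recursion for the greedy algorithm, and cite a theorem of~\cite{col} for gradient descent. We keep their comparison of intermediate and final labels and replace the rest.

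The same feedback loop is studied in performative prediction~\cite{perdomo}, where gradient methods are known to converge whenever curvature dominates sensitivity~\cite{mendler,dx}. Wood et al.~\cite{wood} and Lee and Zrnic~\cite{leezrnic} allow the problem to vary with time. Their results use Wasserstein distance and a different benchmark, but adapting them is the shortest earlier route to the theorem that we know. That route constructs stable points by a fixed-point theorem, proves a contraction toward them for each algorithm, bounds their drift, and unrolls a recursion. Our proof replaces these four steps by one comparison of two rounds. The wider parameter range and the rate that we obtain are to be expected from this literature, and our claim concerns the proof.

The tools themselves are known. Lemma~\ref{lem:gap} is a total variation form of the function gap bound of Drusvyatskiy and Xiao~\cite[Lemma~2.2]{dx}, who analyze many algorithms together by comparing their iterates with an equilibrium. Lemma~\ref{lem:step} is the standard inequality for minimizing a surrogate, in the form given by Mairal~\cite[Lemma~2.1]{mairal}. Working with the diameters of the tails of a sequence is a classical device of Browder~\cite{browder} and \'Ciri\'c~\cite{ciric}. We prove everything that we use.

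\section{Framework and Preliminaries}

\subsection{On-Policy Imitation Learning}

We work in the setting of~\cite{csf}. A Markov decision process has state space $\mathcal S$, action space $\mathcal A$ and horizon $T$. Policies $\pi_\theta:\mathcal S\to\mathcal A$ are differentiable in a parameter $\theta$, which ranges over a convex compact set $\Theta\subset\mathbb R^d$ of diameter $D$. We take $D>0$, since otherwise every regret is zero. Norms are Euclidean, and $p(\tau|\theta)$ is the distribution of the trajectory $\tau$ under $\pi_\theta$. In round $i$ the learner runs $\pi_{\theta_i}$, and a supervisor $\psi_i:\mathcal S\to\mathcal A$ labels the states it visits.

\begin{definition}
\textbf{Losses:} For a function $\varphi$ of the state, write $\E_i\varphi=\E_{\tau\sim p(\tau|\theta_i)}\big[\frac1T\sum_{t=1}^T\varphi(s_t)\big]$. The loss in round $i$ with labels from $\psi$, and the loss that the learner observes, are
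\[
l_i(\pi_\theta,\psi)=\E_i\|\pi_\theta-\psi\|^2,\qquad L_i(\theta)=l_i(\pi_\theta,\psi_i).
\]
The losses are $\gamma$-smooth if each $\nabla L_i$ is $\gamma$-Lipschitz on $\Theta$.
\end{definition}

\begin{definition}\label{def:alg}
\textbf{Learners:} Both algorithms start from any $\theta_1\in\Theta$, and we attach a constant $\kappa$ to each.
\begin{itemize}
\item The \emph{greedy algorithm} plays $\theta_{i+1}=\argmin_{\theta\in\Theta}L_i(\theta)$. Here $\kappa=0$.
\item \emph{Online gradient descent} plays the projection $\theta_{i+1}=\Pi_\Theta(\theta_i-h\nabla L_i(\theta_i))$. For this algorithm only, the losses are assumed $\gamma$-smooth. The step size is any constant $h\in(0,1/\gamma]$, and $\kappa=1/h-\alpha$, with $\alpha$ as in Assumption~\ref{as:convex}.
\end{itemize}
\end{definition}

\subsection{Converging Supervisors}

The following hypotheses all come from~\cite{csf} and are in force throughout.

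\begin{assumption}\label{as:convex}
\textbf{Curvature:} There is $\alpha>0$ such that, for every supervisor $\psi$ in the sequence and all $\theta_i,u,v\in\Theta$,
\[
l_i(\pi_v,\psi)\ge l_i(\pi_u,\psi)+\langle\nabla_u l_i(\pi_u,\psi),v-u\rangle+\tfrac\alpha2\|v-u\|^2.
\]
\end{assumption}

\begin{assumption}\label{as:jac}
\textbf{Policy Jacobian:} In operator norm, $\|\nabla_\theta\pi_\theta(s)\|\le G$ for all $\theta$ and $s$.
\end{assumption}

\begin{assumption}\label{as:act}
\textbf{Actions:} The set $\mathcal A$ has finite diameter $\delta$.
\end{assumption}

\begin{assumption}\label{as:cauchy}
\textbf{Converging labels:} There are numbers $f_i\to0$ such that $\|\psi_i(s)-\psi_j(s)\|\le f_i$ for all $s$ and all $j>i$.
\end{assumption}

Put $F_N=\sum_{i=1}^Nf_i$. The averages of a sequence that tends to zero also tend to zero, so $F_N=o(N)$.

\section{Regret Analysis}

We first compare regret under the final labels with regret under the labels observed during learning. We then bound the latter for both algorithms at once. Complete proofs appear in the supplementary material.

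\subsection{Static Regret}

Static and dynamic regret differ only in the comparators they allow, so we define them together.

\begin{definition}\label{def:regret}
Let $\mathcal U^D=\Theta^N$, and let $\mathcal U^S\subset\Theta^N$ consist of the constant sequences. The static ($X=S$) and dynamic ($X=D$) regrets are
\begin{align*}
\Reg_N^X(\psi_N)&=\max_{(u_i)\in\mathcal U^X}\sum_{i=1}^N\big[l_i(\pi_{\theta_i},\psi_N)-l_i(\pi_{u_i},\psi_N)\big],\\
\Reg_N^X((\psi_i)_{i=1}^N)&=\max_{(u_i)\in\mathcal U^X}\sum_{i=1}^N\big[L_i(\theta_i)-L_i(u_i)\big].
\end{align*}
\end{definition}

\begin{theorem}\label{thm:labels}
For any sequence of policies and either $X\in\{S,D\}$,
\[
\big|\Reg_N^X(\psi_N)-\Reg_N^X((\psi_i)_{i=1}^N)\big|\le4\delta\sum_{i=1}^N\E_i\|\psi_N-\psi_i\|\le4\delta F_N.
\]
The first inequality uses only Assumption~\ref{as:act}.
\end{theorem}

This contains Theorem~4.1, Lemma~4.1 and Corollaries~4.1 and~4.2 of~\cite{csf}. In particular, sublinear static regret on the observed losses carries over to the final labels.

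\subsection{Dynamic Regret}

As in~\cite{csf}, the dynamic regret bound also needs control of how trajectories respond to the policy.

\begin{assumption}\label{as:tv}
\textbf{Trajectory sensitivity:} There is $\eta\ge0$ such that $\int|p(\tau|u)-p(\tau|v)|\,d\tau\le\eta\|u-v\|$ for all $u,v\in\Theta$.
\end{assumption}

We assume this from now on and set $\beta=2G\delta\eta$. The first lemma concerns the losses. It says that two late rounds with nearby policies nearly agree on how much better one parameter is than another.

\begin{lemma}\label{lem:gap}
For all $u,v\in\Theta$ and all $i,j\ge n$,
\begin{align}
L_i(u)-L_i(v)&\le2G\delta\|u-v\|,\label{eq:lip}\\
[L_i(u)-L_i(v)]-[L_j(u)-L_j(v)]&\le\big(\beta\|\theta_i-\theta_j\|+4Gf_n\big)\|u-v\|.\label{eq:gap}
\end{align}
\end{lemma}

The second lemma is the only fact that we use about the algorithms.

\begin{lemma}\label{lem:step}
For either algorithm in Definition~\ref{def:alg}, $\kappa\ge0$ and, for all $i$ and all $u\in\Theta$,
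\begin{equation}\label{eq:step}
L_i(\theta_{i+1})+\frac{\alpha+\kappa}2\|u-\theta_{i+1}\|^2\le L_i(u)+\frac\kappa2\|u-\theta_i\|^2.
\end{equation}
\end{lemma}

Apply~\eqref{eq:step} in round $i$ with $u=\theta_{j+1}$ and in round $j$ with $u=\theta_{i+1}$. In the sum, the four loss values form exactly the left side of~\eqref{eq:gap}, and every distance is between two of the learner's own iterates. This gives the main result.

\begin{theorem}\label{thm:main}
If $\alpha>\beta$, then for both the greedy algorithm and online gradient descent, the sequence $(\theta_i)$ converges and
\[
\Reg_N^D((\psi_i)_{i=1}^N)=o(N),\qquad \Reg_N^D(\psi_N)=o(N).
\]
\end{theorem}

Summing the inequality for the diameters, in place of taking its limit, gives a rate.

\begin{corollary}\label{cor:rate}
If $\alpha>\beta$, then both algorithms satisfy
\[
\Reg_N^D(\psi_N)\le\frac{2G\delta+\kappa D}{\alpha-\beta}\big(2(\alpha+\kappa)D+4GF_N\big)+4\delta F_N.
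\]
Moreover, the greedy rule with final labels, $\theta_{i+1}=\argmin_{\theta\in\Theta}l_i(\pi_\theta,\psi_N)$, satisfies $\Reg_N^D(\psi_N)\le4G\delta\alpha D/(\alpha-\beta)$ for every $N$.
\end{corollary}

These results contain all of Theorem~4.2 of~\cite{csf}. That theorem assumes $\alpha>\beta_0$, where $\beta_0=4G\eta\sup_{a\in\mathcal A}\|a\|$. Since $\delta\le2\sup_{a\in\mathcal A}\|a\|$, we have $\beta\le\beta_0$, so its hypothesis implies ours. It asserts that $\Reg_N^D(\psi_N)=o(N)$ in three cases.
\begin{enumerate}
\item \textbf{For some algorithm.} The greedy algorithm is one, and it does not need smooth losses.
\item \textbf{For the greedy algorithm.} In~\cite{csf} this update is written with $\psi_N$ in the statement and with $\psi_i$ in the proof. Corollary~\ref{cor:rate} covers the first version and Theorem~\ref{thm:main} the second.
\item \textbf{For online gradient descent,} if the losses are $\gamma$-smooth and $\beta_0/\alpha>\alpha/(2\gamma)$. The statement leaves the step size unspecified. Theorem~\ref{thm:main} allows every constant step up to $1/\gamma$ and does not need the extra inequality.
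\end{enumerate}

\section{Conclusion}

When curvature dominates distribution shift, a Cauchy sequence of supervisors produces a Cauchy sequence of learners, and sublinear dynamic regret follows. The proof sees the algorithm only through inequality~\eqref{eq:step}, so it applies unchanged to any update satisfying that inequality with a fixed $\kappa\ge0$. Like the original theorem, it concerns population losses. We leave open whether an equally short argument handles sampled trajectories.

\appendix
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Static Regret}

\subsection{Proof of Theorem~\ref{thm:labels}}

For actions $a,a',b\in\mathcal A$,
\begin{equation}\label{eq:squares}
\|a-b\|^2-\|a'-b\|^2=\langle a-a',\,(a-b)+(a'-b)\rangle,
\end{equation}
which is at most $2\delta\|a-a'\|$ in absolute value. Taking $a=\psi_N(s)$, $a'=\psi_i(s)$ and $b=\pi_\theta(s)$ gives $|l_i(\pi_\theta,\psi_N)-L_i(\theta)|\le2\delta\,\E_i\|\psi_N-\psi_i\|$ for every $\theta$. For each comparator sequence, the two sums in Definition~\ref{def:regret} thus differ by at most $4\delta\sum_i\E_i\|\psi_N-\psi_i\|$, and so do their maxima. Assumption~\ref{as:cauchy} gives the second inequality. \qed

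\section{Dynamic Regret}

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $\varphi_i=\|\pi_u-\psi_i\|^2-\|\pi_v-\psi_i\|^2$, so that $L_i(u)-L_i(v)=\E_i\varphi_i$. At every state, $\|\pi_u-\pi_v\|\le G\|u-v\|$ by Assumption~\ref{as:jac} and convexity of $\Theta$, and $\|\psi_i-\psi_j\|\le2f_n$ by comparison with $\psi_n$. Identity~\eqref{eq:squares} then gives
\[
|\varphi_i|\le2G\delta\|u-v\|,\qquad|\varphi_i-\varphi_j|=2\,|\langle\pi_u-\pi_v,\psi_j-\psi_i\rangle|\le4Gf_n\|u-v\|.
\]
The first bound proves~\eqref{eq:lip}. By Assumption~\ref{as:tv},
\[
\E_i\varphi_i-\E_j\varphi_j=(\E_i\varphi_i-\E_j\varphi_i)+\E_j(\varphi_i-\varphi_j)\le\eta\|\theta_i-\theta_j\|\sup|\varphi_i|+\sup|\varphi_i-\varphi_j|,
\]
and substituting the two bounds proves~\eqref{eq:gap}. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

In both algorithms, $\theta_{i+1}$ minimizes over $\Theta$ an $(\alpha+\kappa)$-strongly convex function $m$ satisfying
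\begin{equation}\label{eq:sandwich}
L_i(u)\le m(u)\le L_i(u)+\tfrac\kappa2\|u-\theta_i\|^2\qquad\text{for all }u\in\Theta.
\end{equation}
For the greedy algorithm, take $m=L_i$. For gradient descent, take
\[
m(u)=L_i(\theta_i)+\langle\nabla L_i(\theta_i),u-\theta_i\rangle+\tfrac1{2h}\|u-\theta_i\|^2.
\]
Here the lower bound holds by $\gamma$-smoothness and $1/h\ge\gamma$, and the upper bound is Assumption~\ref{as:convex}. Any $u\ne\theta_i$ in~\eqref{eq:sandwich} shows that $\kappa\ge0$.

Optimality gives $\langle\nabla m(\theta_{i+1}),u-\theta_{i+1}\rangle\ge0$, so $m(\theta_{i+1})+\frac{\alpha+\kappa}2\|u-\theta_{i+1}\|^2\le m(u)$ by strong convexity. Applying~\eqref{eq:sandwich} on each side yields~\eqref{eq:step}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The diameters $\Delta_n=\sup_{i,j\ge n}\|\theta_i-\theta_j\|\le D$ are nonincreasing, so they have a limit $\Delta$. For $i,j\ge n$,
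\begin{align}
(\alpha+\kappa)\|\theta_{i+1}-\theta_{j+1}\|^2
&\le\tfrac\kappa2\|\theta_{j+1}-\theta_i\|^2+\tfrac\kappa2\|\theta_{i+1}-\theta_j\|^2\notag\\
&\quad+[L_i(\theta_{j+1})-L_i(\theta_{i+1})]-[L_j(\theta_{j+1})-L_j(\theta_{i+1})]\label{eq:swap}\\
&\le\kappa\Delta_n^2+(\beta\Delta_n+4Gf_n)\Delta_n.\label{eq:bound}
\end{align}
Inequality~\eqref{eq:swap} is the sum of~\eqref{eq:step} in round $i$ with $u=\theta_{j+1}$ and in round $j$ with $u=\theta_{i+1}$. Inequality~\eqref{eq:bound} uses~\eqref{eq:gap} and the fact that all four indices are at least $n$. Taking the supremum over $i,j\ge n$ gives
\begin{equation}\label{eq:diam}
(\alpha+\kappa)\Delta_{n+1}^2\le(\beta+\kappa)\Delta_n^2+4Gf_n\Delta_n.
\end{equation}
As $n\to\infty$ this becomes $\alpha\Delta^2\le\beta\Delta^2$. Hence $\Delta=0$, and $(\theta_i)$ converges.

Next, for every $u\in\Theta$,
\begin{align}
L_i(\theta_i)-L_i(u)&\le2G\delta\|\theta_i-\theta_{i+1}\|+\tfrac\kappa2\big(\|u-\theta_i\|^2-\|u-\theta_{i+1}\|^2\big)\label{eq:split}\\
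&\le(2G\delta+\kappa D)\Delta_i.\label{eq:round}
\end{align}
Inequality~\eqref{eq:split} applies~\eqref{eq:lip} to $L_i(\theta_i)-L_i(\theta_{i+1})$ and~\eqref{eq:step} to $L_i(\theta_{i+1})-L_i(u)$. Inequality~\eqref{eq:round} holds because the difference of squares is at most $2D\|\theta_i-\theta_{i+1}\|$. Since $\Delta_i\to0$, summing over $i$ gives $\Reg_N^D((\psi_i)_{i=1}^N)=o(N)$. Theorem~\ref{thm:labels} then gives $\Reg_N^D(\psi_N)=o(N)$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Substitute $\Delta_{n+1}^2\ge2\Delta_n\Delta_{n+1}-\Delta_n^2$ into~\eqref{eq:diam} and divide by $\Delta_n$ to obtain
\[
(\alpha-\beta)\Delta_n\le2(\alpha+\kappa)(\Delta_n-\Delta_{n+1})+4Gf_n.
\]
This also holds when $\Delta_n=0$, since then $\Delta_{n+1}=0$. The sum telescopes to
\[
(\alpha-\beta)\sum_{n=1}^N\Delta_n\le2(\alpha+\kappa)D+4GF_N.
\]
Together with~\eqref{eq:round} and Theorem~\ref{thm:labels}, this proves the first claim. For the second, fix $N$. The rule in question is the greedy algorithm for the constant supervisor sequence $\psi_N,\psi_N,\dots$, so the first claim applies with $\kappa=0$ and every $f_i=0$. \qed

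\end{document}
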